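# POINTWISE SPLITTING ITERATIONS AS SPARSE DIRECT SOLVERS FOR NONSINGULAR SADDLE POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract** We study splitting iterations in which each step relaxes one unknown with its own real parameter. Let $K$ be a nonsingular matrix of order $N$ with symmetric nonzero pattern, in which no two unknowns with zero diagonal entry are coupled. Every standard nonsingular saddle point matrix is of this kind. Suppose each row has at most $d$ off-diagonal nonzeros, and let $F$ be the size of the symbolic Cholesky factor under the best ordering. We prove that a fixed sequence of $O(dF\log^4N)$ relaxations gives the exact solution for every right-hand side and initial guess. If the graph of $K$ is planar or excludes a fixed minor, then $O(N\log^4N)$ relaxations suffice. For the pattern of the standard finite difference Stokes test problem, the optimal number is $\Theta(N)$, although $F=\Omega(N\log N)$. The bounds do not depend on the values of the entries. They hold in exact arithmetic, with unrestricted real parameters and a freely chosen order of relaxation, and they exclude the cost of finding the parameters.

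**Keywords** Saddle point problems, alternating splitting, point relaxation, finite termination, nested dissection.

**MSC(2010)** 65F10, 65F05, 65F50.

## 1. Introduction

We are concerned with the saddle point problem

$$\begin{pmatrix}A&B\\B^\top&O\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}f\\g\end{pmatrix},\tag{1.1}$$

in $N$ unknowns, where $A$ is symmetric positive definite and $B$ has full column rank. Large sparse systems of this form come from incompressible flow, mixed finite elements and constrained optimization; see the survey [8].

There are two traditional ways to solve (1.1). Sparse direct methods are exact, and once the factors are known a solve costs as much as their number of nonzeros. For positive definite matrices, George [11] and Lipton, Rose and Tarjan [16] reduced this number to $O(N\log N)$ on grids and planar graphs. Hoffman, Martin and Rose [13] showed that this order is optimal on the square grid. Splitting methods have simpler steps, but their known convergence rates depend on spectral quantities. Bai, Golub and Pan introduced the PHSS method [5], Bai and Golub the AHSS method [4], and Bai, Parlett and Wang the GSOR method [6]. Li and Ma [15] alternated a Hermitian half-step with a triangular one and obtained the PAHSS-PTS methods. They left open the choice of the parameter matrix that shifts the two half-steps.

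Larger families of parameters have also been considered. Richardson's iteration uses one parameter per step [1, 19]. With the reciprocal eigenvalues as parameters it terminates, but in general only after $N^2$ component updates. Brazier [9] and Ehrlich [10] chose one SOR parameter per grid point. Closest to our work, Ishiwata and Muroya [14] showed that pointwise parameters can make the SOR iteration matrix of a tridiagonal system nilpotent.

In this paper we ask what splitting iterations can achieve when the parameter matrix is diagonal but otherwise free in every half-step. We show that steps which relax a single unknown already compete with sparse elimination. Under Assumption 2.1 below, which (1.1) always satisfies, the exact solution is reached after

- $O(dF\log^4N)$ relaxations, on any graph with maximum degree $d$ and optimal factor size $F$;
- $O(N\log^4N)$ relaxations, on any planar graph or graph excluding a fixed minor, whatever its degrees;
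- $O(N)$ relaxations, for the Stokes test problem of [5, 15] and every nonsingular matrix with its pattern.

No eigenvalue bound or inf-sup constant enters, and principal submatrices may be singular. Like a factorization, the schedule of indices and real parameters depends only on the matrix. We count the steps of the schedule in exact arithmetic, and not the work of constructing it.

The proofs borrow nested skeletons from fast direct solvers [18], ball growing from Awerbuch [3], the comparison of separators with minimum fill from Gilbert [12], and marching from Bank and Rose [7]. The new steps are the realization of an arbitrary block correction by few point relaxations (Lemma 3.3) and a hierarchical solver that needs no auxiliary vector and no nonsingular principal blocks (Lemma 3.5).

Section 2 defines the methods. Section 3 proves the general bounds, Section 4 treats the Stokes problem, and Section 5 concludes.

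## 2. The pointwise splitting methods

After changing the sign of the second block row, we write (1.1) as

$$Kz=b,\qquad K=\begin{pmatrix}A&B\\-B^\top&O\end{pmatrix},\quad z=\begin{pmatrix}x\\y\end{pmatrix},\quad b=\begin{pmatrix}f\\-g\end{pmatrix}.\tag{2.1}$$

Each half-step of the PAHSS-PTS methods [15] has the form

$$z\leftarrow z+(\Lambda+M)^{-1}(b-Kz),\tag{2.2}$$

where $M$ is alternately $\begin{pmatrix}A&O\\O&O\end{pmatrix}$ and $\begin{pmatrix}A&B\\O&Q\end{pmatrix}$, $Q$ is symmetric positive definite, and $\Lambda=\operatorname{diag}(\omega A,\tau Q)$.

We let $\Lambda$ be a real diagonal matrix that may change in every half-step. Denote the unit vectors by $\delta_i$. If all diagonal entries of $\Lambda$ except $\lambda_i$ tend to infinity, then $(\Lambda+M)^{-1}$ tends to $\omega\delta_i\delta_i^\top$ with $\omega=1/(\lambda_i+m_{ii})$. Every nonzero $\omega$ arises in this way from either splitting. This leads to the following method.

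**The pointwise splitting method.** Given indices $i_1,\dots,i_R$, real parameters $\omega_1,\dots,\omega_R$ and an initial vector $z$, perform the *relaxations*

$$z_{i_t}\leftarrow z_{i_t}+\omega_t\,(b-Kz)_{i_t},\qquad t=1,\dots,R.\tag{2.3}$$

The method writes only to $z$, and each step reads one row of $K$. Let $e=K^{-1}b-z$ be the error and $r=Ke$ the residual. An update $z\leftarrow z+Xr$ multiplies $e$ by $I-XK$. We put

$$G(u,v)=I-uv^\top K,$$

so that a relaxation has the error matrix $G(\omega\delta_i,\delta_i)$. The *cost* of a matrix is the least number of such relaxation matrices whose product it is.

We denote by $R(K)$ the cost of the zero matrix. This is the length of the shortest schedule that solves $Kz=b$ exactly for all $b$ and all initial vectors. Every unknown must be relaxed, so $R(K)\ge N$. By continuity, $R(K)$ half-steps (2.2) with finite diagonal matrices $\Lambda$ can make the error matrix arbitrarily small.

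From now on $K=(k_{ij})$ is any real matrix of order $N\ge2$ with the following properties.

**Assumption 2.1.** $K$ is nonsingular. Whenever $k_{ij}\ne0$, we have $k_{ji}\ne0$, and at least one of $k_{ii}$, $k_{jj}$ is nonzero.

The matrix (2.1) satisfies this assumption, as does every nonsingular matrix with symmetric pattern and no zero on the diagonal.

Let $\Gamma$ be the graph on $\{1,\dots,N\}$ with an edge $ij$ whenever $i\ne j$ and $k_{ij}\ne0$. Let $m$ be its number of edges and $d\ge1$ a bound on its degrees. For a vertex set $\beta$, let $\Delta(\beta)$ be the largest distance *in $\Gamma$* between two of its elements, with $\Delta(\emptyset)=0$. We write $K[\mathcal J,\mathcal I]$ for the submatrix with rows $\mathcal J$ and columns $\mathcal I$. Vectors in $\mathbb R^\beta$ are extended by zero when necessary.

Let $F$ be the least number of entries in the symbolic Cholesky factor over all orderings. Equivalently, $F-N$ is the least number of edges of a chordal graph containing $\Gamma$. Finally, with $\operatorname{tw}$ denoting treewidth, put

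$$W=\max\Big\{\sum_i\operatorname{tw}(\Gamma_i)^2:\ \Gamma_1,\Gamma_2,\dots\text{ are edge-disjoint subgraphs of }\Gamma\Big\}.\tag{2.4}$$

Taking single edges shows that $W\ge m$.

## 3. Convergence analysis of the pointwise splitting methods

Assumption 2.1 holds throughout, and implied constants are absolute unless stated otherwise. In Lemmas 3.3–3.6 we also suppose that $\Gamma$ is connected. The first three lemmas build increasingly general updates from relaxations.

**Lemma 3.1.** *If $ij$ is an edge and $c\in\mathbb R$, then the update $z_i\leftarrow z_i+cr_j$, with error matrix $G(c\delta_i,\delta_j)$, has cost at most $7$.*

**Proof.** We may suppose $c\ne0$. Transposing an identity $(I-X_p K)\cdots(I-X_1K)=I-XK$ and conjugating by $K^\top$ gives

$$(I-X_1^\top K^\top)\cdots(I-X_p^\top K^\top)=I-X^\top K^\top .$$

Thus the case $k_{jj}\ne0$ for $K$ follows from the case of a nonzero diagonal entry at the updated unknown for $K^\top$, and we may suppose $k_{ii}\ne0$. Scaling rows and columns only rescales $c$ and the parameters. So let $k_{ii}=k_{ij}=k_{ji}=1$ and $k_{jj}=1+\sigma$.

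Let $p$ and $q$ be the initial values of $r_i$ and $r_j-r_i$, and let $x$ be the total change made to $z_j$ so far. While only $z_i$ and $z_j$ change, we have $r_j=r_i+q-\sigma x$. A relaxation at $i$ multiplies $r_i$ by any number we choose. For small $\varepsilon>0$ put

$$\eta=(2+\sigma)\varepsilon,\qquad \mu=-\frac{\varepsilon}{1-\eta},\qquad \lambda=\frac{2-\varepsilon-\mu}{\varepsilon}.$$

As $\varepsilon\to0$ we have $\mu\to0$ and $\lambda\to\infty$, so we can arrange that $\lambda-\sigma\mu$ and $\lambda+\mu$ are nonzero. Perform five relaxations.

1. Relax $j$ with parameter $\varepsilon$. Then $x=\varepsilon(p+q)$ and $r_i=p-x$.
2. Multiply $r_i$ by $2$. Then $r_j=(2-\eta)p+(1-\eta)q$.
3. Relax $j$ with parameter $\mu$. Then $x=\mu p$ and $r_i=\varepsilon(\lambda p-q)$.
4. Multiply $r_i$ by $1/\varepsilon$. Then $r_j=(\lambda-\sigma\mu)p$.
5. Relax $j$ with parameter $-\mu/(\lambda-\sigma\mu)$. Then $x=0$ and $r_i=(\lambda+\mu)p-q$.

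Precede these steps by multiplying $r_i$ by $(1-c)/(c(\lambda+\mu))$, which leaves $q$ unchanged, and follow them by multiplying $r_i$ by $c$. Altogether only $z_i$ has changed, and $r_i=p-c(p+q)$. This is the required update. □

**Lemma 3.2.** *If $u$ and $v$ are supported in a connected set of $n$ vertices, then $G(u,v)$ has cost $O(n)$.*

**Proof.** The case $n=1$ is trivial. Otherwise number the set $1,\dots,n$ so that $k_{11}\ne0$ and each $t>1$ has a neighbour $j<t$. In this proof "open" means Zariski open, so any two nonempty open subsets of a vector space meet.

*Step 1: generic pairs.* We show that $G(u,v)$ has cost at most $28t$ on a nonempty open set $\mathcal O_t\subset\mathbb R^t\times\mathbb R^t$. This is clear for $t=1$.

If $H=G(c\delta_p,\delta_q)$, $ck_{qp}\ne1$ and $c'=c/(1-ck_{qp})$, then $H^{-1}=G(-c'\delta_p,\delta_q)$ and

$$H\,G(u,v)\,H^{-1}=G\big(u-c(Ku)_q\delta_p,\ v+c'(K^\top v)_p\delta_q\big).\tag{3.1}$$

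Let $t>1$ and let $j<t$ be a neighbour of $t$. Apply (3.1) with $(p,q)=(t,j)$ and $c=u_t/(Ku)_j$, which removes $u_t$. Apply it to the resulting pair with $(p,q)=(j,t)$, $c'=-v_t/(K^\top v)_j$ and $c=c'/(1+c'k_{tj})$. This removes $v_t$ and keeps $u_t=0$.

We have defined a rational map to $\mathbb R^{t-1}\times\mathbb R^{t-1}$. At a point with $u_t=v_t=0$ and $(Ku)_j(K^\top v)_j\ne0$, all denominators are nonzero and the map is the identity. Such a point exists in $\mathcal O_{t-1}$, because either $j=1$ or $j$ has an earlier neighbour. Hence the points at which all denominators are nonzero and whose image lies in $\mathcal O_{t-1}$ form a nonempty open set $\mathcal O_t$. By Lemma 3.1 the two conjugations cost at most $28$.

*Step 2: the case $v^\top Ku\ne1$.* This is the case in which $G(u,v)$ is invertible. We have

$$\begin{aligned}G(u_1,v)G(u_2,v)&=G\big(u_2+(1-v^\top Ku_2)u_1,\ v\big),\\ G(u,v_2)G(u,v_1)&=G\big(u,\ v_2+(1-v_2^\top Ku)v_1\big).\end{aligned}\tag{3.2}$$

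Let $\mathcal P$ be the projection of $\mathcal O_n$ to the second factor. It is nonempty and open. Suppose first that $v\in\mathcal P$. The map $u_2\mapsto u_1=(u-u_2)/(1-v^\top Ku_2)$ is a rational bijection of $\{w\in\mathbb R^n:v^\top Kw\ne1\}$. So we can choose $u_2$ such that $(u_1,v)$ and $(u_2,v)$ both lie in $\mathcal O_n$, and the cost of $G(u,v)$ is at most $56n$.

For arbitrary $v$, the same argument with the second identity writes $G(u,v)$ as a product of invertible matrices $G(u,v_2)G(u,v_1)$ with $v_1,v_2\in\mathcal P$. The cost is then at most $112n$.

*Step 3: the case $v^\top Ku=1$.* Whenever $v'^\top Ku'\ne0$, put $\Pi(u',v')=G(u'/(v'^\top Ku'),v')$. This is unchanged by scaling either argument. If $v^\top Ku_1=1$ and $v_1^\top Ku=1$, then (3.2) gives

$$G(u,v)=G(u_1,v)\,G(u-u_1,v)=G(u,v-v_1)\,G(u,v_1).$$

The factors containing a difference are covered by Step 2. Thus one argument of $\Pi$ can be replaced at cost $O(n)$.

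Choose $w\in\mathbb R^n$ with $\delta_1^\top Kw\ne0$ and $v^\top Kw\ne0$. Starting from the relaxation $\Pi(\delta_1,\delta_1)$, we pass to $\Pi(w,\delta_1)$, then $\Pi(w,v)$, and finally $\Pi(u,v)=G(u,v)$. □

**Lemma 3.3.** *Let the nonzero entries of $X$ lie in $\mathcal I\times\mathcal J$, where $|\mathcal I|,|\mathcal J|\le s$ and $\Delta(\mathcal I\cup\mathcal J)\le\Delta$. Then $I-XK$ has cost $O(s^2+s\Delta)$.*

**Proof.** Suppose $X\ne0$. Add to $\mathcal J$ at most $s$ rows, each with a nonzero in the columns $\mathcal I$, so that $K[\mathcal J,\mathcal I]$ has full column rank. Then add columns to $\mathcal I$ until this submatrix is square and nonsingular. Both steps are possible because $K$ is nonsingular. Now $|\mathcal I|=|\mathcal J|=n\le2s$ and $\Delta(\mathcal I\cup\mathcal J)\le\Delta+4$.

Let $V$ have the columns $\delta_j$, $j\in\mathcal J$. Let $U$ equal $K[\mathcal J,\mathcal I]^{-1}$ in the rows $\mathcal I$ and zero elsewhere. Then $V^\top KU=I_n$, and $X=UCV^\top$ for some $C$. The matrix $K[\mathcal J,\mathcal I]$ and its inverse decompose according to the components of its bipartite graph. Therefore corresponding columns $u_a$, $v_a$ of $U$, $V$ are supported in one connected subset of $\mathcal I\cup\mathcal J$.

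For any pair with $V^\top KU=I_n$, the map

$$\pi(Y)=I-U(I_n-Y)V^\top K$$

satisfies $\pi(YY')=\pi(Y)\pi(Y')$. Every $n\times n$ matrix $Y$ is a product of at most $3n$ matrices that differ from the identity by rank at most one. To see this, take an LU factorization with row interchanges and split each triangular factor into its columns. If $N<3n$, Lemma 3.2 applied to the whole graph now gives the cost $O(n^2)$ for $I-XK=\pi(I_n-C)$.

Let $N\ge3n$. Choose a connected set $\mathcal C_0$ of $3n$ vertices that meets $\mathcal I$, and a set $\mathcal C_1$ of $3n$ rows with $K[\mathcal C_1,\mathcal C_0]$ nonsingular. Then $\mathcal C=\mathcal C_0\cup\mathcal C_1$ is connected. The subspaces

$$\{u\in\mathbb R^{\mathcal C_0}:V^\top Ku=0\},\qquad\{v\in\mathbb R^{\mathcal C_1}:v^\top KU=0\}$$

have codimension at most $n$, so the pairing $v^\top Ku$ has rank at least $n$ on them. Hence there are $U'$, $V'$, each with $n$ columns supported in $\mathcal C$, such that $(V,V')^\top K(U,U')=I_{2n}$. With $\pi$ defined by this larger pair,

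$$I-XK=\pi(P)\,\pi\big(\operatorname{diag}(I_n,I_n-C)\big)\,\pi(P),\qquad P=\begin{pmatrix}O&I_n\\I_n&O\end{pmatrix}.$$

The middle factor is a product of at most $3n$ matrices $G(u,v)$ with $u,v$ supported in $\mathcal C$, so it costs $O(n^2)$. The factor $\pi(P)$ is the product of the $n$ matrices $G(u_a-u_a',v_a-v_a')$. The two vectors in each of these are supported in a connected set of size $O(n+\Delta)$. Lemma 3.2 completes the proof. □

For a vertex set $\beta$ with complement $\beta^c$, define

$$\mathcal H_\beta=\{e_\beta:\ e\in\mathbb R^N,\ (Ke)_\beta=0\}\subset\mathbb R^\beta .$$

The solutions of $(Ke)_\beta=0$ form a space of dimension $|\beta^c|$, and those vanishing on $\beta$ form the kernel of $K[\beta,\beta^c]$. Thus

$$\dim\mathcal H_\beta=\operatorname{rank}K[\beta,\beta^c].\tag{3.3}$$

If $\gamma\subset\beta$, restriction maps $\mathcal H_\beta$ into $\mathcal H_\gamma$.

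**Lemma 3.4.** *Let $\mathcal I\subset\beta$ and let $\mathcal E$ be a subspace of $\mathbb R^\beta$, where $|\mathcal I|$, $\dim\mathcal E$ and $\dim\mathcal H_\beta$ are at most $s$. Let $\psi:\mathbb R^\beta\to\mathbb R^{\mathcal I}$ be linear and vanish on $\mathcal H_\beta$. Then some sequence of $O(s^2+s\Delta(\beta))$ relaxations maps $e$ to $e-\psi(e_\beta)$ for every $e$ with $e_\beta\in\mathcal E$.*

**Proof.** Since $\psi(e_\beta)=0$ whenever $r_\beta=0$, the vector $\psi(e_\beta)$ is a linear function of $r_\beta$. For $e_\beta\in\mathcal E$, the vector $r_\beta=K[\beta,\beta]e_\beta+K[\beta,\beta^c]e_{\beta^c}$ lies in a fixed space of dimension at most $2s$, by (3.3). On that space it is determined by its entries in some set $\mathcal J\subset\beta$ with $|\mathcal J|\le2s$. Apply Lemma 3.3. □

A *partition tree* is a rooted binary tree whose nodes are labelled by vertex sets, possibly empty. The root is $\{1,\dots,N\}$, and each internal node is the disjoint union of its two children. Put $\mathcal G_\beta=\mathbb R^\beta$ for a leaf, and $\mathcal G_\beta=\mathcal H_\gamma\oplus\mathcal H_{\gamma'}$ for a node with children $\gamma,\gamma'$. In both cases $\mathcal H_\beta\subset\mathcal G_\beta$. Let $s_\beta=\dim\mathcal G_\beta$.

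**Lemma 3.5.** *For every partition tree with $L$ levels,*

$$R(K)=O\Big(L\sum_\beta\big(s_\beta^2+s_\beta\Delta(\beta)\big)\Big).$$

**Proof.** *Step 1: skeletons.* Let $\mathbb F$ be the field generated by the entries of $K$. Choose real numbers $\theta_1,\dots,\theta_N$ algebraically independent over $\mathbb F$, and put $\Theta=\operatorname{diag}(\theta_i)$.

We define sets $Z_\beta\subset Y_\beta\subset\beta$ from the leaves upwards. Let $Y_\beta=\beta$ for a leaf, and $Y_\beta=Z_\gamma\cup Z_{\gamma'}$ for a node with children $\gamma,\gamma'$. Take a matrix over $\mathbb F$ whose columns form a basis of $\mathcal H_\beta$, and call its rows $p_i$. Let $Z_\beta$ index a maximal independent subfamily of the rows $(p_i,\theta_ip_i)$, $i\in Y_\beta$, and put $D_\beta=Y_\beta\setminus Z_\beta$. Then $|Z_\beta|\le2\dim\mathcal H_\beta$, and so $|Y_\beta|\le2s_\beta$.

The solutions $(\xi,\eta)$ of the equations $p_j\xi+\theta_jp_j\eta=0$, $j\in Z_\beta$, have a basis over $\mathbb F(\theta_j:j\in Z_\beta)$. For $i\in D_\beta$, each basis vector also satisfies $p_i\xi+\theta_ip_i\eta=0$. Since $\theta_i$ does not belong to that field, $p_i\eta=0$.

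In other words, if $h,w\in\mathcal H_\beta$ and $h+\Theta w$ vanishes on $Z_\beta$, then $w$ vanishes on $D_\beta$. Hence there is a linear map $\psi_\beta:\mathbb R^{Z_\beta}\to\mathbb R^{D_\beta}$ with

$$\psi_\beta\big((h+\Theta w)_{Z_\beta}\big)=w_{D_\beta}\qquad(h,w\in\mathcal H_\beta).\tag{3.4}$$

Taking $w=0$ shows that $e_\beta\mapsto\psi_\beta(e_{Z_\beta})$ vanishes on $\mathcal H_\beta$.

*Step 2: processing one node.* Fix a node $\alpha$. We construct a schedule that turns every error with $e_\alpha\in\mathcal G_\alpha$ into one with $e_\alpha\in\mathcal H_\alpha$ and leaves $e_{\alpha^c}$ unchanged.

The set $Y_\alpha$ and the sets $D_\beta$, for the proper descendants $\beta$ of $\alpha$, partition $\alpha$. Each $Z_\beta$ is covered by $Y_\alpha$ and the sets $D_{\beta'}$ with $\beta'$ strictly between $\beta$ and $\alpha$.

Fix a complement of $\mathcal H_\alpha$ in $\mathcal G_\alpha$ and write the incoming error as $e_\alpha=h+w$, with $h\in\mathcal H_\alpha$ and $w$ in the complement. On every proper descendant $\beta$, both $h$ and $w$ restrict to elements of $\mathcal H_\beta$. During (a)–(c) below the error has the form $e_\alpha=h+Tw$, where $T=\operatorname{diag}(t_i)$ and initially $T=I$.

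(a) Change $t_i$ to $\theta_i$ on $Y_\alpha$. The required correction is a linear function of $e_\alpha$ that vanishes on $\mathcal H_\alpha$.

(b) Visit the proper descendants $\beta$, parents before children. When $\beta$ is visited, $t_i=\theta_i$ on $Z_\beta$, so $\psi_\beta(e_{Z_\beta})=w_{D_\beta}$ by (3.4). Use this to change $t_i$ to $\theta_i$ on $D_\beta$.

(c) Visit the same nodes in reverse order. When $\beta$ is visited, we still have $t_i=\theta_i$ on $Z_\beta$. Use (3.4) to change $t_i$ to $0$ on $D_\beta$.

(d) Now $e_\alpha\in\mathcal H_\alpha+\mathbb R^{Y_\alpha}$. Write this space as $\mathcal H_\alpha\oplus\mathcal Y$ with $\mathcal Y\subset\mathbb R^{Y_\alpha}$, and subtract the $\mathcal Y$-component of $e_\alpha$.

Consider any of these corrections, made at a node $\beta$, where $\beta=\alpha$ in (a) and (d). It is supported in $Y_\beta$. It is given by a linear function of $e_\beta$ vanishing on $\mathcal H_\beta$, which we extend to all of $\mathbb R^\beta$ if necessary. At that moment $e_\beta$ lies in $\mathcal G_\beta+T\mathcal G_\beta$, which has dimension at most $2s_\beta$. By Lemma 3.4 the correction takes $O(s_\beta^2+s_\beta\Delta(\beta))$ relaxations.

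*Step 3: the whole tree.* Process all nodes, children before parents. The condition $e_\alpha\in\mathcal G_\alpha$ is trivial at a leaf. At an internal node it has been established by the two children, and it is not disturbed by the processing of disjoint nodes. At the root $\mathcal H_\alpha=\{0\}$, so the final error is zero. At most $2L$ corrections are made at each node. □

We now need a tree in which ranks and distances are controlled together. For an edge set $E$, let $\Delta(E)$ be the value of $\Delta$ on its set of endpoints, and let $\operatorname{tw}(E)$ be the treewidth of the subgraph it forms.

**Lemma 3.6.** *Every edge set $E$ with $|E|\ge2$ can be split into two nonempty parts with the following properties.*

(i) *Each part $E'$ satisfies $|E'|\le\frac23|E|$ or $\Delta(E')\le\frac12\Delta(E)$.*

(ii) *The set $S_E$ of vertices incident with both parts satisfies*

$$|S_E|\le2\operatorname{tw}(E),\qquad |S_E|\,\Delta(E)\le28\,|E|\ln m .$$

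**Proof.** We use the following rule to split a set $E$ that is divided into classes. If some class has at least $|E|/3$ edges, take it as the first part. Otherwise collect classes until they first contain at least $|E|/3$ edges. The second part then has at most $2|E|/3$ edges, and so has the first unless it is a single class.

*First split.* In an optimal tree decomposition, assign each edge to a bag containing it, and take a centroid bag $S$ for these weights. Each component left after deleting $S$ is incident with at most $|E|/2$ edges. Use these edge sets, and the single edges inside $S$, as classes. The resulting split satisfies (i), and its parts share at most $\operatorname{tw}(E)+1\le2\operatorname{tw}(E)$ vertices.

Put $\rho=\lfloor\Delta(E)/4\rfloor$. If $\rho<\ln m$, then $\Delta(E)\le10\ln m$. Every shared vertex meets at least two edges, so $|S_E|\le|E|$ and the first split suffices.

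*Second split.* Let $\rho\ge\ln m$, so that $\rho\ge1$ and $\Delta(E)\le7\rho$. We remove classes from $E$ one at a time. Choose an endpoint $o$ of a remaining edge, and let $E_j$ consist of the remaining edges with an endpoint at distance less than $j$ from $o$ in $\Gamma$. Since $1\le|E_1|\le|E_{\rho+1}|\le m$, some $1\le j\le\rho$ satisfies

$$|E_{j+1}|\le m^{1/\rho}|E_j|\le\Big(1+\frac{2\ln m}{\rho}\Big)|E_j|.$$

Remove $E_j$ as a class. It has $\Delta(E_j)\le2\rho\le\Delta(E)/2$, so it is not all of $E$. Every remaining edge that touches it lies in $E_{j+1}\setminus E_j$. Hence it shares at most $4|E_j|\ln m/\rho$ vertices with later classes.

The resulting split satisfies (i), and its parts share at most $4|E|\ln m/\rho\le28|E|\ln m/\Delta(E)$ vertices. Whichever of the two splits has fewer shared vertices satisfies both bounds in (ii). □

**Theorem 3.1.** *Let $K$ satisfy Assumption 2.1 and let $W$ be given by (2.4). Then*

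$$N\le R(K)\le N+O(W\log^4N).$$

**Proof.** The components of $\Gamma$ can be solved separately, and their values of $W$ add up to at most that of $\Gamma$. An isolated vertex needs one relaxation, and a single edge needs $O(1)$ by Lemma 3.3. So let $\Gamma$ be connected with $m\ge2$.

Split the edge set recursively by Lemma 3.6 until single edges remain. The quantity $|E|\Delta(E)$ lies between $1$ and $N^3$ and decreases by a factor of at least $3/2$ from parent to child. Hence the tree has $L=O(\log N)$ levels.

Assign every vertex to one incident edge, and let $\beta(E)$ be the set of vertices assigned to edges of $E$. This gives a partition tree with $\Delta(\beta(E))\le\Delta(E)$. Its leaves contribute $O(m)$ to the sum in Lemma 3.5.

Let $\partial E$ be the set of vertices incident both with $E$ and with its complement. Consider an edge $ij$ with $i\in\beta(E)$ and $j\notin\beta(E)$. If it belongs to $E$, then $j\in\partial E$, and otherwise $i\in\partial E$. Thus the nonzeros of $K[\beta(E),\beta(E)^c]$ are covered by at most $|\partial E|$ rows and columns, and (3.3) gives $\dim\mathcal H_{\beta(E)}\le|\partial E|$. For an internal node $E$ with children $E'$, $E''$ we obtain

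$$s_{\beta(E)}\le\sigma_E:=|\partial E'|+|\partial E''|\le|\partial E|+2|S_E|.\tag{3.5}$$

Summing over the internal nodes of level $t=1,\dots,L$, put

$$\xi_t=\Big(\sum\sigma_E^2\Big)^{1/2},\qquad\eta_t=\sum\sigma_E\,\Delta(E),$$

and let $\xi_0=\eta_0=0$. The root has empty boundary, and $\Delta$ does not increase from parent to child. So on level $t$ we have $\sum|\partial E|^2\le\xi_{t-1}^2$ and $\sum|\partial E|\Delta(E)\le\eta_{t-1}$. The edge sets of one level are disjoint, so (3.5) and Lemma 3.6 give

$$\xi_t\le\xi_{t-1}+4\sqrt W,\qquad\eta_t\le\eta_{t-1}+56\,m\ln m .$$

Therefore $\sum_t(\xi_t^2+\eta_t)=O(L^3W+L^2m\log m)$. Since $m\le W$, Lemma 3.5 yields $R(K)=O(W\log^4N)$. □

**Corollary 3.1.** *Let $K$ satisfy Assumption 2.1. Then:*

(a) $R(K)=O(dF\log^4N)$;

(b) *if $\Gamma$ is planar or excludes a fixed minor, then $R(K)=O(N\log^4N)$, with a constant depending only on the minor;*

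(c) *$R(K)=O(N^2)$ for every $\Gamma$.*

**Proof.** Let $\Gamma_i$ be edge-disjoint subgraphs, without isolated vertices, with vertex sets $V_i$.

(a) Let $\Gamma^+$ be a chordal graph containing $\Gamma$ with $F-N$ edges. Its subgraph induced on $V_i$ is chordal and contains $\Gamma_i$. It therefore has a clique on $\operatorname{tw}(\Gamma_i)+1$ vertices, and so at least $\operatorname{tw}(\Gamma_i)^2/2$ edges. Each vertex belongs to at most $d$ of the sets $V_i$, so each edge of $\Gamma^+$ is counted at most $d$ times. Hence $W\le2dF$.

(b) Here $\operatorname{tw}(\Gamma_i)=O(\sqrt{|V_i|})$ by Alon, Seymour and Thomas [2], and $m=O(N)$ by Mader [17]. Since $\sum|V_i|\le2m$, we get $W=O(N)$.

(c) Apply Lemma 3.3 with $X=K^{-1}$ on each component. □

**Remark 3.1.** Some condition on the diagonal is necessary. If all diagonal entries vanish, every relaxation matrix has determinant $1$, and no schedule converges for all initial vectors.

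Parameters outside the classical range $0\le\omega k_{ii}\le2$ are also necessary. Take $K=\operatorname{tridiag}(-1,2,-1)$, for which $F=2N-1$, and start from $e_i=\min(i,N+1-i)$, with $e_0=e_{N+1}=0$. A relaxation with $0\le\omega\le1$ replaces two adjacent differences $e_{i+1}-e_i$ by convex combinations of them. All differences therefore stay in $[-1,1]$, and each step changes $\sum e_i$ by at most $2$. Initially $\sum e_i\ge N^2/4$, so termination requires at least $N^2/8$ such steps.

## 4. Results for the Stokes problem

In this section we show that the shortest schedule can be of smaller order than $F$. The tool is marching [7], combined with Lemma 3.3.

**Lemma 4.1.** *Let $K$ satisfy Assumption 2.1 and let $\Gamma$ be connected with diameter $\Delta$. Suppose that, after independent permutations of rows and columns, $K$ has a nonsingular lower triangular submatrix of order $N-s$. Then $R(K)=O(N+s^2+s\Delta)$.*

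**Proof.** Let $j_1,j_2,\dots$ and $i_1,i_2,\dots$ be the rows and columns of the submatrix, in order. Let $\mathcal J$ and $\mathcal I$ be the remaining $s$ rows and $s$ columns. A *march* is the sequence of updates

$$z_{i_t}\leftarrow z_{i_t}+r_{j_t}/k_{j_ti_t},\qquad t=1,\dots,N-s.$$

Either $i_t=j_t$ or these vertices are adjacent, so a march costs at most $7N$ by Lemma 3.1. Step $t$ makes $r_{j_t}$ zero, and by triangularity later steps keep it zero.

After one march the residual is supported in $\mathcal J$, so $e_{\mathcal I}=K^{-1}[\mathcal I,\mathcal J]\,r_{\mathcal J}$. By Lemma 3.3 we can make $e_{\mathcal I}$ zero with $O(s^2+s\Delta)$ relaxations. A second march keeps $e_{\mathcal I}=0$ and again makes all $r_{j_t}$ zero. The triangular submatrix is nonsingular, so $e=0$. □

**Example 4.1** ([5, 15])**.** Consider the finite difference Stokes system on the unit square, given by (2.1) with

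$$A=\begin{pmatrix}I\otimes T_0+T_0\otimes I&O\\O&I\otimes T_0+T_0\otimes I\end{pmatrix},\qquad B=\begin{pmatrix}I\otimes D_0\\D_0\otimes I\end{pmatrix}.$$

Here $T_0=h^{-2}\operatorname{tridiag}(-1,2,-1)$ and $D_0=h^{-1}\operatorname{tridiag}(-1,1,0)$ have order $l$, $h=1/(l+1)$, and $N=3l^2$.

**Theorem 4.1.** *Let $K$ be any nonsingular matrix with exactly the nonzero pattern of Example 4.1, or exactly that of the five-point stencil on an $l\times l$ grid, $l\ge2$. Then $R(K)=\Theta(N)$, with constants independent of the entries, whereas $F=\Omega(N\log N)$.*

**Proof.** In both cases Assumption 2.1 holds and $\Gamma$ is connected with diameter $O(l)$. For the five-point stencil, pair the equation at $(i,j)$ with the unknown at $(i,j+1)$, in increasing order of $j<l$. This gives a triangular submatrix with $s=l$.

For Example 4.1, call the unknowns $u_{ij}$, $v_{ij}$, $p_{ij}$. Omitting indices outside the grid, the three equations at $(i,j)$ involve the following unknowns.

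- First momentum equation: $u$ on the five-point stencil, $p_{ij}$ and $p_{i-1,j}$.
- Second momentum equation: $v$ on the five-point stencil, $p_{ij}$ and $p_{i,j-1}$.
- Continuity equation: $u_{ij}$, $u_{i+1,j}$, $v_{ij}$ and $v_{i,j+1}$.

Let $\mathcal I$ consist of all $u_{i1}$ and $v_{i1}$. For $j=1,\dots,l$, form the following pairs in turn, each for all $i$:

1. if $j<l$, the continuity equation at $(i,j)$ with $v_{i,j+1}$;
2. the second momentum equation at $(i,j)$ with $p_{ij}$;
3. if $j<l$, the first momentum equation at $(i,j)$ with $u_{i,j+1}$.

Each equation contains its partner, and otherwise only unknowns that were paired earlier or belong to $\mathcal I$. This gives a nonsingular triangular submatrix with $s=2l$.

Lemma 4.1 now yields $R(K)=O(l^2)=O(N)$ in both cases, and $R(K)\ge N$ always holds. Both graphs contain the $l\times l$ grid, every chordal completion of which has $\Omega(l^2\log l)$ edges [11, 13]. □

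For comparison, the PAHSS-PTS iteration counts reported in [15, Table 1] for Example 4.1 grow from 23 to 49 as $l$ grows from 8 to 32, and each iteration solves a system with $A$. The schedule of Theorem 4.1 uses no inner solve. In exact arithmetic it reaches zero error with $O(N)$ operations.

## 5. Conclusions

With free real parameters and a free order of relaxation, pointwise splitting is a direct method for every matrix satisfying Assumption 2.1, and in particular for every problem (1.1). When the number of nonzeros per row is bounded, its work is within a factor $O(\log^4N)$ of the size of the best symbolic Cholesky factor. On planar graphs the number of steps is optimal up to the same factor, and for the Stokes test problem it has the optimal order $N$.

These are existence results in exact arithmetic. The constants are large, and we have bounded neither the size of the parameters nor the work of computing them. Marching in particular is known to amplify rounding errors. It remains open whether numerically stable schedules of comparable length exist, and whether $R(K)=O(F)$ always holds under Assumption 2.1.
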